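# A barrier characterization of time-consistent constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained optimization problem is time-consistent if every policy that is optimal at one time stays optimal later. We ask which problems have this property in every environment with bounded outcomes on a given filtered probability space. We show that the sufficient condition in a 2010 report of Osogami and Morimura is incomplete, and we replace it by a condition that is always sufficient and is necessary for problems that are closed in the sense of Fatou.

Our main theorem describes the constraints explicitly. It assumes a terminal date, a closed constraint that tolerates extra reward, and a closed, optimality-consistent objective whose value processes are càdlàg and increase with the reward uniformly in time. The problem is then time-consistent if and only if the constraint consists of a terminal test and lower bounds on the value process of the objective itself, where the bound in force may be chosen predictably from a family. Time may be discrete or continuous, and neither law invariance nor convexity is assumed. In continuous time with expected reward as the objective, a single barrier always suffices exactly when every bounded martingale is continuous.

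## 1 Introduction

A manager plans her investments so as to maximize expected profit, and a regulator limits the risk that she may take. Next month she will plan again with what she has learned. Will she still want to follow the first plan? Which limits can the regulator impose without giving her a reason to abandon it?

A limit can upset a plan in two ways. The plan may be allowed today and forbidden next month. Or a better continuation, which had to be rejected today, may be allowed next month. Osogami and Morimura [14, Theorem 1] state that a problem is time-consistent if its objective is optimality-consistent and its feasibility indicator is non-decreasing in time. This rules out the first kind of failure, but Section 3 shows that it does not rule out the second. Theorem 1 gives a corrected condition, which is also necessary under a closedness assumption.

Our main contribution is to find the constraints that satisfy this condition (Theorem 2). Suppose that there is a terminal date, that the objective is regular (Definition 2), and that the constraint is closed and tolerates extra reward (Definition 3). Then the problem is time-consistent in every environment if and only if the constraint is a *barrier constraint*. Apart from testing the final outcome, such a constraint only asks that the current value of the objective stay above certain levels. There may be several barriers, and the decision maker may pick the one that applies to her, provided that she picks it an instant in advance. Thus the regulator can control risk before the terminal date only through the manager's own valuation.

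Under the same assumptions, the theorem takes a simple form in two cases. In discrete time, any monotone test of tomorrow's value is allowed (Corollary 1). When values move continuously, all of this freedom reduces to one barrier (Corollary 2), and jumps prevent the reduction (Proposition 1). Finally, among closed constraints, only almost-sure constraints work with *every* optimality-consistent objective (Corollary 3).

## 2 Background: Dynamic objectives

We fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$. The time set is $\{0,\dots,T\}$, $\{0,1,2,\dots\}$, or $[0,T]$. In the first and third cases, $T$ is the *terminal date* and $\mathcal F_T=\mathcal F$. In continuous time, the filtration is complete and right-continuous. The letters $\sigma,\tau,\theta$ denote bounded stopping times with values in the time set. Relations between events, random variables, and paths hold almost surely.

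An *outcome* is a bounded random vector $X$ in $\mathbf R^d$. Its first coordinate is the reward, and the others may record costs. We write $X+\varepsilon$ for $X$ with $\varepsilon$ added to the reward, and $Y_EX$ for the outcome that equals $Y$ on the event $E$ and $X$ elsewhere. We write $X_k\to X$ if the $X_k$ are uniformly bounded and converge to $X$ almost surely.

An *objective* $f$ assigns a real $\mathcal F_\sigma$-measurable value $f_\sigma(X)$ to each $\sigma$ and $X$. It is *local*: if $X=Y$ on $B\in\mathcal F_\sigma$, then $f_\sigma(X)=f_\sigma(Y)$ on $B$; also $f_\sigma(X)=f_\tau(X)$ on $\{\sigma=\tau\}$.

**Definition 1** *An objective is optimality-consistent if, for $\sigma\le\tau$ and $E\in\mathcal F_\tau$,*
$$f_\tau(Y)>f_\tau(X)\text{ on }E\quad\Longrightarrow\quad f_\sigma(Y_EX)>f_\sigma(X)\text{ on }E.$$

In discrete time, this is implied by the property of the same name in [14]; see Section 5.1.

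**Definition 2** *An objective is closed if $X_k\to X$ implies $f_\sigma(X)\ge\inf_k f_\sigma(X_k)$. It is regular if it is optimality-consistent and closed, $f_\sigma(X)$ is the value at $\sigma$ of a càdlàg adapted process $(f_t(X))$, and*
$$\inf_t\,\bigl(f_t(X+\varepsilon)-f_t(X)\bigr)>0\qquad\text{for all $X$ and }\varepsilon>0. \tag{1}$$

Closedness is the usual Fatou property, and the path condition is void in discrete time. Regular objectives include expected reward, the entropic certainty equivalent, and $\mathbf E[u(X)\mid\mathcal F_t]$ for any continuous $u$ that is strictly increasing in the reward. Over finitely many periods, they also include iterated mixtures of the mean and the lower-tail expectation with positive weight on the mean.

**Lemma 1** *Let $f$ be regular, $\sigma\le\tau$, and $B\in\mathcal F_\sigma$. If $f_\tau(X)\ge f_\tau(Y)$ on $B$, then $f_t(X)\ge f_t(Y)$ for all $t\in[\sigma,\tau]$ on $B$.*

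**Proof:** By (1), Definition 1, and locality, $f_\sigma(X+\varepsilon)>f_\sigma(Y)$ on $B$. Closedness gives $f_\sigma(X)\ge f_\sigma(Y)$ on $B$. Apply this with $(q\vee\sigma)\wedge\tau$ in place of $\sigma$ for each rational time $q$, and use right-continuity. ■

## 3 A time-inconsistent problem with non-decreasing constraints

A fair coin is tossed on Day 1. After tails, the reward is 1. After heads, the decision maker chooses between "safe," which pays 1, and "risky," which pays 0 or 4 with equal probability on Day 2. She maximizes expected reward. On Day 0, the reward must surely be at least 1. On later days, it must surely be at least 0.

Expectation is optimality-consistent, and an outcome that is feasible on one day is feasible on all later days. The hypotheses of [14, Theorem 1] therefore hold. Yet "safe" is the only feasible policy on Day 0, whereas "risky" is the only optimal choice after heads. The gap in the proof in [14] is a step that deduces feasibility at time $n-1$ from feasibility at time $n$. The hypothesis gives only the opposite implication.

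The failure does not depend on a changing threshold. Suppose that the conditional variance of the reward must be at most 1 at the present state and at all later states. Let tails pay 0, and let heads offer a sure 1 or a sure 4. The decision maker must plan to take 1, and after heads she takes 4.

## 4 Time-consistency of a constrained problem

### 4.1 Process of optimization problems

A *constraint* $H$ assigns to each $\sigma$ and $X$ an event $H_\sigma(X)\in\mathcal F_\sigma$, on which $X$ is *feasible at $\sigma$*. For instance, $H_\sigma(X)=\{g_\sigma(X)\in B_\sigma\}$ for a vector $g$ of dynamic risk measures. We require the indicator of $H_\sigma(X)$ to be local. Following [14], we call $(f,H)$ a process of optimization problems (POP).

**Definition 3** *A constraint is closed if $X_k\to X$ implies $\bigcap_kH_\sigma(X_k)\subseteq H_\sigma(X)$. It is tolerant if $H_\sigma(X)\subseteq H_\sigma(X+\varepsilon)$ for all $\sigma$, $X$, and $\varepsilon>0$.*

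Upper bounds on the entropic risk of the loss, on its conditional tail expectation, on its variance, or on the expectation of a separate cost are all closed and tolerant.

### 4.2 Time-consistency in every environment

An *environment* consists of a set of policies $\pi$, their outcomes $X^\pi$, and the sets $\Pi_\sigma(\pi)$ of policies to which a follower of $\pi$ can switch at $\sigma$. We require two properties:

- $\pi\in\Pi_\tau(\pi)\subseteq\Pi_\sigma(\pi)$ for $\sigma\le\tau$.
- If $\pi'\in\Pi_\sigma(\pi)$ and $B\in\mathcal F_\sigma$, then $(X^{\pi'})_BX^\pi$ is the outcome of a policy in $\Pi_\sigma(\pi)$.

A Markov decision process with bounded outcomes takes this form when its transitions are driven by exogenous noise and its policies are the adapted action processes.

A policy $\pi$ is *optimal at $\sigma$ on* $B\in\mathcal F_\sigma$ if $B\subseteq H_\sigma(X^\pi)$ and
$$f_\sigma(X^{\pi'})\le f_\sigma(X^\pi)\quad\text{on }B\cap H_\sigma(X^{\pi'}),\qquad\text{for all }\pi'\in\Pi_\sigma(\pi).$$

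**Definition 4** *A POP is time-consistent if, in every environment, a policy that is optimal at $\sigma$ on $B\in\mathcal F_\sigma$ is optimal at every $\tau\ge\sigma$ on $B$.*

This is the counterpart of [14, Definition 7], where the verifier does not know the environment.

## 5 Conditions for time-consistency

### 5.1 Persistence and exchange

Consider the following conditions, each required for all $\sigma\le\tau$ and all outcomes.

**(P)** *Persistence:* $H_\sigma(X)\subseteq H_\tau(X)$.

**(E)** *Exchange:* if $E\in\mathcal F_\tau$ satisfies
$$E\subseteq H_\sigma(X)\cap H_\tau(Y)\cap\{f_\tau(Y)>f_\tau(X)\}, \tag{2}$$
then $Z=Y_EX$ satisfies
$$E\subseteq H_\sigma(Z)\cap\{f_\sigma(Z)>f_\sigma(X)\}. \tag{3}$$

Condition (P) is the non-decreasing property of [14]. Condition (E) says that an improvement allowed later is already an allowed improvement now. The right side of (3) belongs to $\mathcal F_\sigma$, and $Z=X$ outside it. By locality, (3) therefore implies
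$$H_\sigma(X)\subseteq H_\sigma(Z)\quad\text{and}\quad f_\sigma(X)\le f_\sigma(Z). \tag{4}$$

**Theorem 1** *A POP that satisfies (P) and (E) is time-consistent. The converse holds if $f$ and $H$ are closed, or if $\Omega$ is finite.*

**Proof:** Assume (P) and (E). Let $\pi$ be optimal at $\sigma$ on $B$, and let $X=X^\pi$. By (P), $B\subseteq H_\tau(X)$. If $\pi$ is not optimal at $\tau$ on $B$, some policy in $\Pi_\tau(\pi)$ has an outcome $Y$ for which
$$E=B\cap H_\tau(Y)\cap\{f_\tau(Y)>f_\tau(X)\}$$
is non-null. Then $Y_EX$ is the outcome of a policy in $\Pi_\sigma(\pi)$, and (3) contradicts optimality at $\sigma$.

Conversely, let the POP be time-consistent. An environment with a single policy gives (P). To prove (E), suppose that (2) holds. Call a subevent $C\in\mathcal F_\tau$ of $E$ *good* if (3) holds with $C$ and $Y_CX$ in place of $E$ and $Z$.

We first show that a non-null $E$ has a non-null good subevent. Consider the environment whose policies are the subevents $C\in\mathcal F_\tau$ of $E$, with outcomes $Y_CX$, and where $\Pi_\theta(C)$ consists of the policies that agree with $C$ on $\{\tau<\theta\}$. The policy $\emptyset$ is not optimal at $\tau$ on $H_\sigma(X)$, so it is not optimal there at $\sigma$. Hence, for some $C$, the event
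$$B'=H_\sigma(X)\cap H_\sigma(Y_CX)\cap\{f_\sigma(Y_CX)>f_\sigma(X)\}$$
is non-null. By locality, $C\cap B'$ is non-null and good.

Now order the good events, modulo null sets, by setting $C\preceq C'$ when $C\subseteq C'$ and $f_\sigma(Y_CX)\le f_\sigma(Y_{C'}X)$. A nonempty chain without a largest element has an increasing cofinal sequence, chosen so that its probabilities approach their supremum. By (4) and closedness, the union of this sequence is good and is an upper bound. If $\Omega$ is finite, no such chain exists. In either case, Zorn's lemma gives a maximal good event $C^*$.

By (4), condition (2) holds with $Y_{C^*}X$ and $E\setminus C^*$ in place of $X$ and $E$. If $E\setminus C^*$ were non-null, it would have a non-null subevent $C$ that is good relative to $Y_{C^*}X$. By (4) again, $C^*\cup C$ would be good and strictly above $C^*$. Thus $C^*=E$. ■

In discrete time, it is enough to check (P) and (E) for consecutive dates. Locality then gives them for consecutive terms of the sequence $(k\vee\sigma)\wedge\tau$, $k=0,1,\dots$, and both conditions compose. Indeed, let $\sigma\le\theta\le\tau$. Condition (P) and the exchange condition for $(\theta,\tau)$ place $E$ inside
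$$E'=H_\sigma(X)\cap H_\theta(Z)\cap\{f_\theta(Z)>f_\theta(X)\}.$$
Since $Z=Z_{E'}X$, the exchange condition for $(\sigma,\theta)$ gives (3).

Definition 1 is (E) without a constraint, so it too can be checked for consecutive dates. Suppose that it fails for $(n,n+1)$, and let $B=\{f_n(Y_EX)\le f_n(X)\}$. At time $n+1$, the outcome $Y_{E\cap B}X$ is never worse than $X$ and is better with positive probability. At time $n$, it is never better. This is excluded by [14, Definition 4], which therefore implies Definition 1.

### 5.2 Barrier constraints and their sufficiency

Suppose that there is a terminal date. A barrier constraint is specified by three objects:

- a *terminal test* $K$, which assigns an event $K(X)$ to each outcome so that $K(X)$ and $K(Y)$ agree on $\{X=Y\}$;
- *entry levels* $\ell_\sigma$, which are $\mathcal F_\sigma$-measurable, take values in $[-\infty,\infty]$, and satisfy $\ell_\sigma=\ell_\tau$ on $\{\sigma=\tau\}$;
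- a nonempty family $\mathcal L$ of *barriers*, which are adapted processes with values in $[-\infty,\infty]$.

**Definition 5** *We call $H$ a barrier constraint for $f$ if there are such objects with the following property. An event $B\in\mathcal F_\sigma$ is contained in $H_\sigma(X)$ exactly when*

*(a) $B\subseteq K(X)$;*

*(b) $f_\tau(X)\ge\ell_\tau$ on $B$ for every $\tau\ge\sigma$; and*

*(c) there are countably many $L^j\in\mathcal L$ and a predictable index process $J$ such that, on $B$,*
$$f_t(X)\ge L^{J_t}_t\qquad\text{for all }t\in(\sigma,T].$$

In discrete time, predictability means that $J_{n+1}$ is $\mathcal F_n$-measurable. For regular $f$, every choice of $K$, $\ell$, and $\mathcal L$ defines a constraint. Indeed, the events satisfying (a)–(c) are stable under countable unions, so there is a largest one.

**Theorem 2** *Suppose that there is a terminal date and that $f$ is regular.*

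*(i) If $H$ is a barrier constraint for $f$, then $(f,H)$ is time-consistent.*

*(ii) If $H$ is closed and tolerant and $(f,H)$ is time-consistent, then $H$ is a barrier constraint for $f$.*

**Proof of (i):** Conditions (a)–(c) at $\sigma$ imply the same conditions at $\tau\ge\sigma$, which gives (P).

Assume (2) and let $Z=Y_EX$. Definition 1 gives the strict inequality in (3). By Lemma 1, $f_t(Z)\ge f_t(X)$ for $t\in[\sigma,\tau]$. After $\tau$, the process $f(Z)$ equals $f(Y)$ on $E$ and $f(X)$ elsewhere. Hence $Z$ satisfies (b) on $H_\sigma(X)$. It satisfies (a) there because $K$ is local. For (c), use the barriers selected for $Y$ on the predictable set $\{(t,\omega):\omega\in E,\ t>\tau(\omega)\}$, and those selected for $X$ elsewhere. This proves (E), and Theorem 1 applies. ■

### 5.3 Necessity of barriers

The first lemma moves feasibility backward in time by comparison with an outcome that is known to be feasible.

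**Lemma 2** *Let $(f,H)$ be time-consistent, with $f$ regular and $H$ closed and tolerant. Let $\sigma\le\tau$ and $B\in\mathcal F_\sigma$. If $B\subseteq H_\sigma(Y)\cap H_\tau(X)$ and $f_\tau(X)\ge f_\tau(Y)$ on $B$, then $B\subseteq H_\sigma(X)$.*

**Proof:** On $B$, the outcome $X+\varepsilon$ is feasible at $\tau$ and is strictly better than $Y$ at $\tau$. By (E) and locality, $B\subseteq H_\sigma(X+\varepsilon)$. Let $\varepsilon\to0$. ■

The second lemma uses the predictable section theorem [8, Chapter IV] in the following form. If a predictable subset of $(0,T]\times\Omega$ is not evanescent, it contains the graph of a predictable time $\rho$ with values in $(0,T]\cup\{\infty\}$ and $P(\rho\le T)>0$. Moreover, $\rho$ is the increasing limit of stopping times $\rho_n<\rho$. Here the filtration is taken to be constant after $T$.

**Lemma 3** *Let time be continuous and $f$ regular. If $f_t(X)\ge f_t(Y)$ on a predictable set $D\subseteq(0,T]\times\Omega$, then $f_{t-}(X+\varepsilon)\ge f_{t-}(Y)$ on $D$ for every $\varepsilon>0$.*

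**Proof:** Put $X'=X+\varepsilon$. If the claim fails, take $\rho$ and $\rho_n$ as above for the predictable set $D\cap\{f_{t-}(Y)>f_{t-}(X')\}$. Let
$$C=\{\rho\le T\},\qquad C_n=\{\rho_n<T\}\cap\{f_{\rho_n\wedge T}(Y)>f_{\rho_n\wedge T}(X')\}.$$
Then $1_{C_n}\to1_C$ almost surely. Lemma 1 gives $f_0(Y_{C_n}X')\ge f_0(X')$, and closedness gives $f_0(Y_CX')\ge f_0(X')$. On the other hand, $f_{\rho\wedge T}(X')>f_{\rho\wedge T}(Y)$ on $C$. Definition 1 then gives $f_0(X')>f_0(Y_CX')$ on $C$, a contradiction. ■

**Proof of Theorem 2(ii):** Let $K=H_T$. Let $\ell_\sigma$ be the essential infimum, over all $Y$, of the variable that equals $f_\sigma(Y)$ on $H_\sigma(Y)$ and $+\infty$ elsewhere.

Each pair $(\theta,Y)$ defines a *release time* $r$, equal to $\theta$ on $H_\theta(Y)$ and to $\infty$ elsewhere, and a barrier
$$L_t=\begin{cases}f_t(Y),&t>r,\\+\infty,&t\le r.\end{cases} \tag{5}$$
Let $\mathcal L$ be the family of these barriers. By (P) and locality, $Y$ is feasible at any $\tau$ on $\{r\le\tau\}$.

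If $B\subseteq H_\sigma(X)$, then (a) and (b) follow from (P), and (c) holds with the barrier of $(\sigma,X)$. Conversely, assume (a)–(c). Let $Y_j$ and $r_j$, $j\ge2$, be the outcomes and release times of the barriers in (c). We must show that $B\subseteq H_\sigma(X)$.

In discrete time, we prove $B\cap\{\sigma\le n\}\subseteq H_n(X)$ by backward induction. For $n=T$, this is (a). On the $\mathcal F_n$-event $B\cap\{\sigma\le n,\ J_{n+1}=j\}$, we have $r_j\le n$ and $f_{n+1}(X)\ge f_{n+1}(Y_j)$. Lemma 2 completes the induction.

In continuous time, $J$ may switch infinitely often, and the $Y_j$ need not have a common bound. We will approximate $J$ by a process with finitely many switches and alter the outcome where the approximation fails. In the rest of the proof, all events and assertions are restricted to $B$.

*Step 1: Normalization.* Fix $\varepsilon>0$. By (b) and (1), $\ell_\sigma<f_\sigma(X+\varepsilon)$. An essential infimum is attained along a countable subfamily. After splitting $B$ into countably many $\mathcal F_\sigma$-events, we may thus assume that some $Y_1$ is feasible at $\sigma$ and satisfies $f_\sigma(Y_1)<f_\sigma(X+\varepsilon)$. Put $r_1=\sigma$. By closedness, it suffices to prove that $X+2\varepsilon$ is feasible at $\sigma$.

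Replace $Y_j$ by $X$ on $\{r_j=\infty\}$. This leaves the barriers unchanged and makes every $Y_j$ feasible at $T$. Define
$$G^j_t=1_{\{t\ge r_j\}}\,\frac{f_t(X+2\varepsilon)-f_t(Y_j)}{f_t(X+2\varepsilon)-f_t(X+\varepsilon)},\qquad j\ge1.$$
These processes are adapted, and they are càdlàg by (1). Condition (c) and Lemma 3 give
$$G^1_\sigma\ge1,\qquad G^{J_t}_t\ge1\ \text{ and }\ G^{J_t}_{t-}\ge1\quad\text{for }t\in(\sigma,T], \tag{6}$$
where the left limit is taken with the index $J_t$ held fixed.

Put $Z_0=X+2\varepsilon$. For $j\ge1$, let $Z_j$ equal $Y_j$ on $\{f_T(Y_j)>f_T(Z_{j-1})\}$ and $Z_{j-1}$ elsewhere. Every $Z_j$ is feasible at $T$, and $f_T(Z_j)$ is non-decreasing in $j$. For $j\ge1$ and $\tau\ge\sigma$, Lemmas 1 and 2 show that
$$f_\tau(Z_j)\ge f_\tau(Y_j),\quad\text{and $Z_j$ is feasible at $\tau$ on }\{r_j\le\tau\}. \tag{7}$$

Let $\mathcal K$ be the set of bounded random integers $\kappa\ge0$ for which $Z_\kappa$ is feasible at $\sigma$. By Lemma 2 with $\tau=T$, any bounded random integer above a member of $\mathcal K$ is a member. By closedness and passage to a subsequence, $\mathcal K$ is closed under uniformly bounded convergence in probability. Our goal is $0\in\mathcal K$.

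*Step 2: Reduction to finitely many barriers.* Let
$$A_m=\Bigl\{\inf_{\sigma\le t\le T}\ \max_{j\le m}G^j_t\le\tfrac12\Bigr\}.$$
By (6), along almost every path, each point of $[\sigma,T]$ has a relative neighborhood on which some $G^j$ is at least $3/4$. Compactness gives $P(A_m)\to0$.

Call $u\in(\sigma,T]$ a *crash* of $j$ if $G^j_{u-}\ge1/2$ and $G^j_u\le0$. The set $\Lambda_m$ of crashes of the indices $j\le m$ is finite, since the paths are càdlàg. Hence, for fixed $m$, the probability of
$$A_{m,M}=\{J_u>M\text{ for some }u\in\Lambda_m\}$$
tends to zero as $M\to\infty$. We will prove that
$$\kappa^*:=\max\bigl(1_{A_m},\ m\,1_{A_{m,M}}\bigr)\in\mathcal K\qquad\text{for all }M\ge m\ge1. \tag{8}$$
Letting $M\to\infty$ in (8) gives $1_{A_m}\in\mathcal K$. Letting $m\to\infty$ then gives $0\in\mathcal K$. Each of these two limits is taken along a uniformly bounded sequence.

*Step 3: Reduction to finitely many switches.* Fix $m\le M$ and $\eta>0$. Let $\hat J$ equal $J$ where $J\le M$ and $1$ elsewhere. Define a finite measure on the predictable sets by
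$$\nu(D)=\mathbf E\Bigl[\frac{1_B}{1+|\Lambda_M|}\sum_{u\in\Lambda_M}1_D(u,\cdot)\Bigr].$$
The predictable $\sigma$-field on $(0,T]\times\Omega$ is generated by the algebra of finite unions of sets $(s,s']\times C$, where $s<s'$ are dyadic multiples of $T$ and $C\in\mathcal F_s$. Thus $\hat J$ can be approximated in $\nu$-measure by processes $I$ with values in $\{1,\dots,M\}$ and level sets in this algebra. The event
$$F=\{I_u\ne\hat J_u\text{ for some }u\in\Lambda_M\}$$
has probability at most $P(|\Lambda_M|>R)+(1+R)\,\nu(I\ne\hat J)$ for every $R>0$. We can therefore fix $I$ with $P(F)<\eta$.

For all large $n$, the process $I$ is constant on each interval $(iT2^{-n},(i+1)T2^{-n}]$, and its value $b_i$ there is known at the left endpoint. Put $t_i=\sigma\vee iT2^{-n}$, and call $(t_i,t_{i+1}]$ the $i$th *leg*. Define an $\mathcal F_{t_i}$-measurable index $a_i$ as follows:

- if $G^{b_i}_{t_i}>1/2$, let $a_i=b_i$;
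- otherwise, let $a_i$ be the least $j\le m$ with $G^j_{t_i}>1/2$;
- if there is no such $j$, let $a_i=0$.

The leg is *abandoned* if $a_i=0$. It *fails* if $a_i\ge1$ and $G^{a_i}_{t_{i+1}}\le0$. Set $\kappa_n=0$ if no leg is abandoned or fails. Otherwise, set $\kappa_n=\max(a_i,1)$ for the first such leg $i$.

*Step 4: $\kappa_n\in\mathcal K$.* Let $Z=Z_{\kappa_n}$, and let $S_i\in\mathcal F_{t_i}$ be the event that no leg before the $i$th is abandoned or fails. We show by backward induction that $Z$ is feasible at $t_i$ on $S_i$. This holds for $i=2^n$, because then $t_i=T$.

On $S_i\cap\{a_i=0\}$, we have $Z=Z_1$, which is feasible at $t_i$ by (7).

On $S_i\cap\{a_i=j\}$ with $j\ge1$, we have $G^j_{t_i}>0$. Hence $r_j\le t_i$, and $Y_j$ is feasible at $t_i$. By Lemma 2, it is enough to show that, on this event, $Z$ is feasible at $t_{i+1}$ and $f_{t_{i+1}}(Z)\ge f_{t_{i+1}}(Y_j)$. Whether the leg fails is known at $t_{i+1}$. Where it fails, $Z=Z_j$, and both assertions follow from (7) and locality. Where it does not fail, we are in $S_{i+1}$, so the induction hypothesis gives feasibility. There we also have
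$$f_{t_{i+1}}(Z)\ge f_{t_{i+1}}(Z_0)>f_{t_{i+1}}(Y_j),$$
by Lemma 1 and $G^j_{t_{i+1}}>0$. This completes the induction, and $i=0$ gives $\kappa_n\in\mathcal K$.

*Step 5: Proof of (8).* Fix a path outside $F$. Suppose that, for infinitely many $n$, some leg fails with the same index $a$. Along a subsequence, these legs shrink to a point $u$. The càdlàg path $G^a$ drops by more than $1/2$ across each of them, so eventually $t_i<u\le t_{i+1}$. It follows that $u$ is a crash of $a$. Therefore $a\ne J_u$ by (6), and $b_i=I_u=\hat J_u$.

If $J_u\le M$, then $b_i=J_u$ and $G^{b_i}_{t_i}\to G^{J_u}_{u-}\ge1$. The rule defining $a_i$ would then give $a=J_u$, which is impossible. So $J_u>M$ and $b_i=1$. This forces $a\le m$. Consequently $u\in\Lambda_m$, and the path lies in $A_{m,M}$.

There are only $M$ possible indices, and a leg can be abandoned only on $A_m$. Hence, outside $F$, we have $\kappa_n\le\kappa^*$ for all large $n$. For some $n$, the variable $\max(\kappa_n,\kappa^*)$ thus differs from $\kappa^*$ with probability less than $2\eta$. It belongs to $\mathcal K$ by Step 4 and is bounded by $M$. Letting $\eta\to0$ proves (8). ■

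Tolerance cannot be omitted from part (ii). Let a fair coin be revealed at $T=2$, with no information before, and let $f$ be expected reward. Require $X\in\{0,1\}$ surely at all times, and at time 0 require also that $X=1$ on heads. This constraint is closed and satisfies (P) and (E). The indicators of heads and tails have the same values at times 0 and 1, and both are feasible at time 1. A barrier constraint that accepts the first at time 0 would therefore also accept the second.

### 5.4 Consequences

#### 5.4.1 Discrete time

A *monotone test* $U_n$ assigns an $\mathcal F_n$-event to each real $\mathcal F_{n+1}$-measurable variable, in such a way that $V\le V'$ on $C\in\mathcal F_n$ implies $C\cap U_n(V)\subseteq U_n(V')$. The next statement does not need a terminal date.

**Corollary 1** *Let time be discrete, $f$ regular, and $H$ closed and tolerant. Then $(f,H)$ is time-consistent if and only if there are monotone tests $U_n$ such that, for every non-terminal $n$, every $X$, and every $B\in\mathcal F_n$,*
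$$B\subseteq H_n(X)\iff B\subseteq H_{n+1}(X)\cap U_n\bigl(f_{n+1}(X)\bigr). \tag{9}$$

**Proof:** For necessity, let $U_n(V)$ be the essential union over $Y$ of
$$H_n(Y)\cap\bigl\{P\bigl(V\ge f_{n+1}(Y)\mid\mathcal F_n\bigr)=1\bigr\}.$$
The forward implication in (9) follows from (P) and the choice $Y=X$. The reverse implication follows from Lemma 2.

For sufficiency, (9) gives (P). Assume (2) with $\sigma=n$ and $\tau=n+1$. Then $Z=Y_EX$ is feasible at $n+1$ on $H_n(X)$, and $f_{n+1}(Z)\ge f_{n+1}(X)$. Hence (9) gives $H_n(X)\subseteq H_n(Z)$, and Definition 1 completes (E). ■

For example, one may require at time $n$ that, surely,
$$P\bigl(f_{k+1}(X)\ge c_k\mid\mathcal F_k\bigr)\ge1-\alpha\qquad\text{for all non-terminal }k\ge n.$$
This chance constraint is time-consistent with the objective $f$ that appears in it.

#### 5.4.2 Continuous time

**Corollary 2** *Let time be continuous, let $f$ be regular with continuous value processes, and let $H$ be closed and tolerant. Then $(f,H)$ is time-consistent if and only if $H$ is a barrier constraint with a single barrier.*

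**Proof:** Sufficiency is Theorem 2(i). For necessity, start with the family $\mathcal L$ in (5). Fix a rational $q$ and a closed interval $Q\subseteq[0,T]$ whose endpoints are dyadic multiples of $T$. The essential union of the events $\{\sup_QL<q\}$, $L\in\mathcal L$, is attained by countably many barriers. Collect these over all $Q$ and $q$ into a sequence $(L^j)$, and put $L^*=\inf_jL^j$.

If $L\in\mathcal L$ and $L_t<q$, then continuity gives a $Q\ni t$ with $\sup_QL<q$. Therefore $L^*\le L$ along almost every path, and (c) implies $f_t(X)\ge L^*_t$ on $(\sigma,T]$.

Conversely, suppose that this inequality, (a), and (b) hold on $B$. Let $J_t$ be the least $j$ with $L^j_t<f_t(X+\varepsilon)$, or $1$ if there is none. All processes in this definition are predictable, so $J$ is predictable. Thus $X+\varepsilon$ satisfies (a)–(c), and closedness gives $B\subseteq H_\sigma(X)$. ■

**Proposition 1** *Let time be continuous, $d=1$, and $f_t(X)=\mathbf E[X\mid\mathcal F_t]$. Every closed, tolerant constraint that is time-consistent with $f$ has a representation with a single barrier if and only if every bounded martingale is continuous.*

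**Proof:** One direction is Corollary 2. For the other, let $W$ be a bounded càdlàg martingale that jumps with positive probability. After subtracting a rational constant, we may assume that, with positive probability, $W_{t-}W_t<0$ for some $t$.

Take the barrier constraint with $K\equiv\Omega$, $\ell\equiv-\infty$, $L^1=W$, and $L^2=-W$. It is tolerant and time-consistent. To see that it is closed, let $X_k\to X$, and let $J^k$ verify (c) for $X_k$. By Doob's inequality, $f(X_k)\to f(X)$ uniformly in time along a subsequence, almost surely. The lower limit of $J^k$ along that subsequence verifies (c) for $X$.

The outcomes $W_T$ and $-W_T$ are feasible at time 0, and the outcome $0$ is feasible at $T$. In a representation with a single barrier, the entry levels and the barrier would be at most $\min(W,-W)\le0$. The outcome $0$ would then be feasible at time 0.

In our constraint, this would give a predictable $J$ with $W\le0$ on $\{J=1\}$ and $W\ge0$ on $\{J=2\}$. By Lemma 3, the left limits would satisfy the same inequalities. Then $W_{t-}W_t\ge0$ for all $t$, a contradiction. ■

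#### 5.4.3 Constraints that suit every objective

The condition on the constraint in [14] does not refer to the objective. The exact condition of that kind is the following.

**Corollary 3** *Suppose that there is a terminal date and that $H$ is closed. Then $(f,H)$ is time-consistent for every optimality-consistent $f$ if and only if (P) holds and, for all $\sigma$, $X$, $Y$, and $B\in\mathcal F_\sigma$,*
$$B\subseteq H_\sigma(Y)\cap H_T(X)\quad\Longrightarrow\quad B\subseteq H_\sigma(X). \tag{10}$$

In other words, wherever the constraint can be met at all, it asks only that the terminal test be passed almost surely.

**Proof:** For necessity, fix $X$ and take $f_\theta(Z)=-\mathbf E[\,|Z-X|\mid\mathcal F_\theta]$. This objective is closed and optimality-consistent, so Theorem 1 gives (P) and (E). At $T$, the outcome $X$ is strictly better than $Y$ on $E=B\cap\{X\ne Y\}$. By (4), $B\subseteq H_\sigma(X_EY)$, and $X_EY=X$ on $B$.

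For sufficiency, assume (2). By (P) and locality, $H_\sigma(X)\subseteq H_T(Y_EX)$. Then (10) gives $H_\sigma(X)\subseteq H_\sigma(Y_EX)$, and Definition 1 completes (E). ■

## 6 Related work

The POP, optimality-consistency, and the non-decreasing property are due to Osogami and Morimura [14]. They also study the necessity of each property when the other component of the POP ranges over all possibilities, and they propose a joint criterion that multiplies the shifted objective by the feasibility indicator. They do not describe the form of the admissible constraints. Their work continues in [15, 16]; our counterexample and comparisons refer only to the statements in [14].

For objectives, the role of strict monotonicity in making every optimal policy time-consistent is established by Shapiro and Ugurlu [20], Shapiro [19], and Pichler, Liu, and Shapiro [17]. Šmíd [21] gives a recent treatment of dynamic programming with general criteria. Feasibility in these works is imposed path by path. Cohen and Elliott [6, Theorem 2.2] prove an equivalence between consistency of policies and intertemporal monotonicity, without risk constraints. The test environment in Theorem 1, which pastes two alternatives along events, appears in their proof. The broader idea of deriving structure from consistency in all decision trees is Hammond's [11]. Theorem 1 adapts these ideas to constraints and is a preliminary to Theorem 2.

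Haviv [12] shows that an expectation constraint can violate Bellman's principle, in contrast to the sample-path constraints of Ross and Varadarajan [18]. A standard remedy carries the remaining risk budget as an additional state [2, 3, 4, 5]. The later constraint then depends on the earlier plan. We instead classify the constraints that can be announced in advance. Lower bounds on a running value are themselves familiar, as participation constraints [22] and as American capital guarantees [9]. The new content of Theorem 2 is that, under its hypotheses, such bounds exhaust the possibilities once a predictable choice among them is allowed.

Structure theorems for time-consistent risk measures are known under law invariance [13], under adapted law invariance [1], and for acceptance sets in Brownian filtrations [10]. They concern one risk measure, whereas our question concerns the interaction of a constraint with a separate objective. Closest in spirit to Theorem 2 is Delbaen's description of m-stable sets of measures by predictable convex sets in continuous filtrations [7]. It also turns stability under pasting into a condition that is local in time. Our feasible sets need not be convex, and the filtration may have both predictable and totally inaccessible jumps.

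## 7 Conclusion

Keeping feasible plans feasible does not make a constrained problem time-consistent. Every improvement that will be allowed later must also be allowed now. For a regular objective and a closed, tolerant constraint with a terminal date, these two requirements hold exactly for barrier constraints. If the value processes are continuous, one barrier is enough.

These results concern bounded outcomes and consistency in all environments. A constraint outside the class may still be consistent in a particular environment, for example one in which it never binds.
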